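\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\A}{\mat{A}}\newcommand{\B}{\mat{B}}\newcommand{\E}{\mat{E}}
\newcommand{\F}{\mat{F}}\newcommand{\G}{\mat{G}}\newcommand{\HH}{\mat{H}}
\newcommand{\I}{\mat{I}}\newcommand{\LL}{\mat{L}}\newcommand{\PP}{\mat{P}}
\newcommand{\Q}{\mat{Q}}\newcommand{\R}{\mat{R}}\newcommand{\T}{\mat{T}}
\newcommand{\U}{\mat{U}}\newcommand{\X}{\mat{X}}\newcommand{\Y}{\mat{Y}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Counting the Special Cases in Hermite Forms of\\
Linearizations of Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
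\maketitle

\begin{abstract}
A linearization of an $n\times n$ matrix polynomial $\PP(z)$ of grade~$\ell$
can be brought to a Hermite-like form by unimodular row operations, but a
formula derived with symbolic coefficients may fail at special values. Corless,
Rafiee Sevyeri and Saunders met this difficulty with the Bernstein pencil and
the Lagrange arrowhead pencil. We determine the least number of formulas that
together cover every case. Over an algebraically closed field of characteristic
zero, making these two pencils block triangular by row operations, for every
$\PP$, takes exactly $(\ell-1)n^2+1$ and $\ell n^2+1$ rational formulas
respectively. If arbitrary continuous formulas over $\mathbb{R}$ or
$\mathbb{C}$ are allowed, the exact numbers are
$1+\sum_{i=1}^{n}\sum_{j=1}^{\ell-1}\min(i,j)$ and $\ell n+1$. For $\PP$ with
nonsingular leading coefficient, making these pencils or the usual companion
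pencil triangular entry by entry, with both row and column operations, takes
exactly $\ell n(n-1)/2+1$ formulas in either model. The Hermite normal form of
$\PP$ attains this number, so on that class no unimodular triangularization has
fewer special cases.
\end{abstract}

{\small\textbf{\textit{Mathematics Subject Classification---}}
15A21, 15A22, 65F15, 68W30, 55M30}

\section{Introduction}
Let $\PP(z)=\sum_{k=0}^{\ell}\A_k\phi_k(z)$ be an $n\times n$ matrix polynomial
over a field $\FF$, where the $\phi_k$ form a basis of the polynomials of grade
$\ell$, that is, of degree at most~$\ell$. Each of the commonly used bases comes
with a pencil $\LL(z)$, built directly from the $\A_k$, that linearizes $\PP(z)$.

Corless, Rafiee Sevyeri and Saunders~\cite{CRS} looked for the unimodular
cofactors of such pencils by computing Hermite normal forms with symbolic
coefficients and then passing to block analogues. For bases with a three-term
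recurrence this led to one formula valid for all $\PP$. For the Bernstein basis
their block form requires $\PP(1)$ to be nonsingular, and for a Lagrange basis
it requires nonsingular values at the nodes. They attribute the restrictions to
the discontinuity of the Hermite form, and obtain universally valid cofactors by
another route, which also uses column operations.

We ask how serious the discontinuity is. \emph{How many formulas does it take
to cover all the special values, and could a better chosen triangular form
manage with fewer?} Table~\ref{tab:main} gives the answers. Its first three rows
concern the block reduction of~\cite{CRS} with every normalization dropped. They
show that no adjustment of that reduction is universal for the Bernstein pencil
($\ell\ge2$) or the Lagrange pencil. They also show that continuous operations,
such as the Moore--Penrose inverse, can save a factor of about~$n$. For full
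triangularization, in the last row, such operations save nothing, and the Hermite
normal form is already optimal.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
pencil & rational formulas & continuous formulas\\
\hline
\multicolumn{3}{l}{\textit{Block triangular form by row operations, all $\PP$}}\\
three-term recurrence & $1$ & $1$\\
Bernstein & $(\ell-1)n^2+1$ & $1+\sum_{i=1}^{n}\sum_{j=1}^{\ell-1}\min(i,j)$\\
Lagrange & $\ell n^2+1$ & $\ell n+1$\\
\hline
\multicolumn{3}{l}{\textit{Triangular form, two-sided, nonsingular leading coefficient}}\\
any of the three & $\ell n(n-1)/2+1$ & $\ell n(n-1)/2+1$\\
\hline
\end{tabular}
\caption{Exact minimum numbers of formulas (Theorems~\ref{thm:rat},
\ref{thm:cont} and~\ref{thm:tri}). Rational formulas are over an algebraically
closed field, of characteristic zero for the Bernstein basis. Continuous formulas
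are over $\mathbb{R}$ or $\mathbb{C}$.}
\label{tab:main}
\end{table}

Splitting a parametric problem into cases, or \emph{regimes}, is standard in
symbolic computation. Sit~\cite{Sit} does this for linear systems. Corless,
Giesbrecht, Rafiee Sevyeri and Saunders~\cite{CGRS} use Hermite and Smith forms
to obtain polynomially many regimes when there are few parameters, and Diaz-Toca,
Gonzalez-Vega and Lombardi~\cite{DGL} use generalized inverses to obtain one
formula for each rank. These are upper bounds. In the other direction, it is
classical that multi-input linear systems have no globally continuous canonical
form~\cite{HK}, and Smale~\cite{Smale} introduced cup products as lower bounds
for branching in algorithms. The stratification by Hermite indices that we use
in Section~\ref{sec:hnf} is familiar in systems theory~\cite{Helmke,Kailath}. We
know of no earlier determination of the numbers in the last three rows of
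Table~\ref{tab:main}, nor of the optimality of the Hermite form among all
triangularizations.

\section{Definitions and Notation}
Throughout, $n,\ell\ge1$. We write $\cP$ for the affine space of all $n\times n$
matrix polynomials of grade $\ell$ over $\FF$, regular or not. The subset on which
the coefficient of $z^\ell$ is nonsingular is $\cP_*$, and the subset on which it
is $\I_n$ is $\cP_1$.

A square matrix polynomial is \emph{unimodular} if its determinant is a nonzero
constant. The \emph{Hermite normal form} of a nonsingular matrix polynomial is
the unique unimodularly row equivalent upper triangular matrix whose diagonal
entries are monic and of higher degree than the entries above them.

For a pencil $\LL$ made of $n\times n$ blocks and depending on $\PP$, we consider
two problems.
\begin{itemize}
\item The \emph{block problem}: find a unimodular $\U$ such that $\U\LL$ is block
upper triangular.
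\item The \emph{triangular problem}: find unimodular $\E$ and $\F$ such that
$\E\LL\F$ is upper triangular.
\end{itemize}
A \emph{regime} is a set $Z\subseteq\cP$ together with a solution for each
$\PP\in Z$, of degree in $z$ bounded on $Z$. It is \emph{rational} if $\FF$ is
algebraically closed, $Z$ is locally closed in the Zariski topology, and the
coefficients of the solution are regular functions on $Z$ (locally, quotients of
polynomials with nonvanishing denominators). It is \emph{continuous} if $\FF$ is
$\mathbb{R}$ or $\mathbb{C}$ and the coefficients are continuous on $Z$, which may
now be any subset. The \emph{number of formulas} needed on a set is the least
number of regimes that cover it.

Regimes may overlap and may be disconnected, which only strengthens the lower
bounds. Our rational upper bounds are met by ordinary lists of the form ``if
$f_0\ne0$ then \dots, else if $f_1\neq0$ then \dots'', with a single rational
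expression in each branch.

We use row vectors, with unit vectors $e_1,e_2,\dots$, and put
\[
M=M(\PP)=\FF[z]^{1\times n}\big/\,\FF[z]^{1\times n}\PP .
\]
Dimensions of modules are taken over $\FF$.

\section{Explicit Cofactors}
All the pencils of~\cite{CRS} have the shape
\begin{equation}\label{eq:shape}
\LL(z)=\begin{bmatrix}\R(z)\\ K(z)\otimes\I_n\end{bmatrix},
\end{equation}
where the $n\times mn$ pencil $\R$ depends linearly on $\PP$ and the
$(m-1)\times m$ pencil $K$ does not depend on $\PP$. We call $\LL$
\emph{admissible} if $K$ has full row rank at every point of the algebraic closure
of $\FF$, and there is a fixed column $\psi=(\psi_1,\dots,\psi_m)^T$ of
polynomials with no common factor such that
\[
K\psi=0,\qquad \R\,(\psi\otimes\I_n)=\PP,\qquad
\psi_m\ne0,\qquad s:=\deg\psi_m\le\ell .
\]
We write $g_i$ for the monic greatest common divisor of $\psi_i,\dots,\psi_m$. Thus
$g_1=1$, each $g_i$ divides the next, and $g_m$ is a constant multiple of $\psi_m$.

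\subsection{The three families}\label{sec:families}
\paragraph{Three-term recurrence bases.}
These include the monomial basis. Here $m=\ell$ and
$\psi=(\phi_{\ell-1},\dots,\phi_0)^T$. The rows of $K$ are the recurrence
relations, so its first $m-1$ columns form a triangular matrix with nonzero
constant diagonal. The pencil is admissible with $s=0$.

\paragraph{The Bernstein basis.}
Let $\PP=\sum_k\Y_k\binom{\ell}{k}z^k(1-z)^{\ell-k}$, in characteristic zero. Then
$m=\ell$ and
\[
\R=\begin{bmatrix}\frac{z}{\ell}\Y_\ell+(1-z)\Y_{\ell-1}&(1-z)\Y_{\ell-2}&\cdots&(1-z)\Y_0\end{bmatrix}.
\]
Row $i$ of $K$ has $z-1$ in column $i$ and $\frac{i+1}{\ell-i}z$ in column $i+1$.
The pencil is admissible with
\[
\psi_i=\binom{\ell}{i}z^{\ell-i}(1-z)^{i-1},\qquad g_i=(z-1)^{i-1},\qquad s=\ell-1 .
\]

\paragraph{Lagrange bases.}
Take distinct nodes $\tau_0,\dots,\tau_\ell\in\FF$, with node polynomial $w$,
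barycentric weights $\beta_k$, and basis polynomials $w_k=\beta_kw/(z-\tau_k)$.
Then $m=\ell+2$,
\[
\R=\begin{bmatrix}0&-\PP(\tau_\ell)&\cdots&-\PP(\tau_0)\end{bmatrix},\qquad
K=\begin{bmatrix}\beta_\ell&z-\tau_\ell&&\\ \vdots&&\ddots&\\ \beta_0&&&z-\tau_0\end{bmatrix}.
\]
The pencil is admissible with
\[
\psi=(w,-w_\ell,\dots,-w_0)^T,\qquad
g_i=\prod_{\ell+2-i<k\le\ell}(z-\tau_k),\qquad s=\ell .
\]

\subsection{Universal cofactors}
The next construction is the usual one for dual minimal bases; compare
\cite[Theorems 2.10 and 3.3]{DLPV}. Choose a polynomial row $\kappa$ with
$\kappa\psi=1$, and let $V$ be the matrix with $\kappa$ on top of $K$. At each
point the kernel of $K$ is spanned by $\psi$, so $V$ is nonsingular everywhere and
hence unimodular. Write $V^{-1}=[\,\psi\ \ J\,]$, so that $\psi\kappa+JK$ is the
identity. Multiplying this identity by $\R$ gives
\begin{equation}\label{eq:universal}
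\LL=\begin{bmatrix}\I_n&\R\,(J\otimes\I_n)\\0&\I\end{bmatrix}
\begin{bmatrix}\PP&0\\0&\I\end{bmatrix}(V\otimes\I_n).
\end{equation}
Thus $\LL$ is a linearization for every $\PP$, and $u\mapsto u(\psi\otimes\I_n)$
induces an isomorphism
\begin{equation}\label{eq:iso}
\FF[z]^{1\times mn}\big/\,\FF[z]^{1\times mn}\LL\;\cong\;M .
\end{equation}

Now divide by $\psi_m$, writing $\PP=\bar\PP+\psi_m\Q$ with $\deg\bar\PP<s$. Both
$\bar\PP$ and $\Q$ are linear in $\PP$. The last row of the identity above reads
$\psi_m\kappa=e_m-e_mJK$. Together with~\eqref{eq:universal}, it shows that $\LL$
is row equivalent to
\begin{equation}\label{eq:reduced}
\begin{bmatrix}K\otimes\I_n\\ \bar\PP\,(\kappa\otimes\I_n)+\Q\,(e_m\otimes\I_n)\end{bmatrix},
\end{equation}
by a unimodular matrix that is polynomial in the coefficients of $\PP$. The first
$m-1$ block columns of~\eqref{eq:reduced} depend only on $\bar\PP$.

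The remainders $\bar\PP$ form a vector space $\cR$ of dimension $n^2s$. For lower
bounds we regard $\cR$ as an affine subspace of $\cP_1$, by the embedding
\begin{equation}\label{eq:embed}
\bar\PP\longmapsto\bar\PP+z^{\ell-s}g_m\I_n .
\end{equation}

\subsection{Degrees of the diagonal blocks}
For $1\le i\le m$ put $c_i(\PP)=\dim M/g_iM$. This is the corank of multiplication
by $\PP$ on $(\FF[z]/(g_i))^{1\times n}$. It therefore depends only on $\bar\PP$,
and it is upper semicontinuous in both the Zariski and the Euclidean topology.
Moreover
\begin{equation}\label{eq:cm}
c_m(\PP)=ns\quad\Longleftrightarrow\quad\bar\PP=0 .
\end{equation}

\begin{lemma}\label{lem:degrees}
Let $\LL$ be admissible.
\begin{enumerate}
\item[(a)] If $\U$ is unimodular and $\T=\U\LL$ is block upper triangular, then
$\sum_{j<i}\deg\det\T_{jj}=c_i(\PP)$ for $1\le i\le m$.
\item[(b)] If $\PP$ and such a $\U$ vary regularly over a variety, or continuously
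over a topological space, then every $c_i$ is locally constant there.
\item[(c)] $K$ is unimodularly row equivalent to an upper trapezoidal $K'$ with
diagonal entries $g_{i+1}/g_i$, $1\le i<m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Factor the left side of~\eqref{eq:iso} by the submodule generated by the unit
vectors in block positions $i,\dots,m$. On the right side this gives $M/g_iM$. On
the left side it gives the module presented by the first $i-1$ block columns of
$\T$, hence by the leading square submatrix with $i-1$ diagonal blocks. The module
has finite dimension, so that submatrix is nonsingular and the degree of its
determinant is the dimension. This proves (a).

In (a) the left side is lower semicontinuous and the right side is upper
semicontinuous, which proves (b).

For (c), bring $K$ to row echelon form $K'$. The quotient of $\FF[z]^{1\times m}$
by the rows of $K$ is identified with $\FF[z]$ by $\psi$. As in (a), the leading
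submatrix of $K'$ of order $i-1$ presents $\FF[z]/(g_i)$, so its determinant is a
nonzero constant times $g_i$. Scaling the rows finishes the proof.
\end{proof}

The block forms of~\cite{CRS} have identity matrices as their first $m-1$ diagonal
blocks. By (a) this forces $c_m=0$, which means that $\PP$ is nonsingular at every
zero of $\psi_m$. So the conditions on $\PP(1)$ and on
$\PP(\tau_1),\dots,\PP(\tau_\ell)$ found there are necessary, and other diagonal
blocks must be allowed in the remaining cases.

\section{Block Hermite Forms}
\subsection{A grade 2 example}
Take the Bernstein pencil with $\ell=2$. Subtracting a constant multiple of the
second block row from the first, and exchanging the rows, turns the first block
column into $x\I_n$ on top of $\X$, where $x=z-1$ and $\X=\PP(1)/2$. We must
eliminate the arbitrary constant matrix $\X$.

Over $\mathbb{R}$ or $\mathbb{C}$, let $\X^+$ be the Moore--Penrose inverse, and
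put $\Pi=\X^+\X$ and $\Pi'=\X\X^+$. Using $\X\X^+\X=\X$ and $\X^+\X\X^+=\X^+$, one
checks that the matrices
\begin{equation}\label{eq:G}
\G=\begin{bmatrix}\I_n-\Pi&\X^+\\-\X&\I_n-\Pi'+x\Pi'\end{bmatrix},\qquad
\begin{bmatrix}\I_n-\Pi+x\Pi&-\X^+\\ \X&\I_n-\Pi'\end{bmatrix}
\end{equation}
are inverse to each other, and that
\begin{equation}\label{eq:Gstep}
\G\begin{bmatrix}x\I_n\\ \X\end{bmatrix}=\begin{bmatrix}\Pi+x(\I_n-\Pi)\\0\end{bmatrix}.
\end{equation}
The new diagonal block has determinant $x^{n-\rank\X}$. Since $\X^+$ is continuous
on matrices of a fixed rank, $n+1$ continuous formulas suffice. We shall see that
this is best possible, and that over $\mathbb{C}$ one needs $n^2+1$ rational
formulas.

\subsection{Rational formulas}
We begin with two general lemmas. Their proofs follow the pattern used by Roth and
Vakil for affine stratifications \cite[Lemma 2.3 and Corollary 3.6]{RV}.

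\begin{lemma}\label{lem:upper}
Let a matrix polynomial have coefficients that are regular functions on an affine
algebraic set $Y$ of dimension $d$. Then $d+1$ rational regimes suffice to bring it
to row echelon form by unimodular row operations. If it is nonsingular at every
point of $Y$, the same holds for the Hermite normal form.
\end{lemma}
\begin{proof}
For each irreducible component of $Y$, compute the form and its cofactor over the
function field of that component. The result specializes correctly on a dense open
subset of the component, which we shrink so that it misses the other components.
The union of these subsets is a regime, open and dense in $Y$. By prime avoidance
it contains a set $\{f\ne0\}$, where the regular function $f$ vanishes on no
component. On this set every regular function is a polynomial divided by a power of
$f$. The set $\{f=0\}$ is empty or has smaller dimension, and we continue by
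induction.
\end{proof}

\begin{lemma}\label{lem:lower}
Consider either of our two problems on an affine subspace $X\subseteq\cP$. Fix
$\PP_0\in X$ and an integer $0\le d\le\dim X$. Suppose that $\dim Y\le d$ whenever
$Y\subseteq X$ is irreducible and locally closed, contains $\PP_0$, and the problem
has a solution with regular coefficients on the normalization of $Y$. Then at least
$\dim X-d+1$ rational regimes are needed to cover $X$.
\end{lemma}
\begin{proof}
Take a finite cover by regimes. Let $Y\subseteq X$ be irreducible and closed, with
$\PP_0\in Y$ and $\dim Y>d$. Some regime $Z$ meets $Y$ in a dense set, which is open
in $Y$ because $Z$ is locally closed. We claim that $Y\setminus Z$ has a component
of codimension one in $Y$ that contains $\PP_0$.

Otherwise, deleting the components of codimension one leaves an open neighbourhood
$Y^\circ$ of $\PP_0$ in $Y$. Normalization is finite, so in the normalization of
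$Y^\circ$ the preimage of $Z$ has a complement of codimension at least two. The
coefficients of the cofactors and of their inverses are regular on that preimage.
By normality they extend to the whole normalization. The identities saying that
these matrices are mutually inverse, and that the required entries vanish, extend
as well. The hypothesis now gives $\dim Y\le d$, a contradiction.

Starting from $Y_0=X$, the claim yields irreducible closed sets
$Y_0\supset Y_1\supset\dots\supset Y_k\ni\PP_0$, with $k=\dim X-d$, and regimes
$Z_0,\dots,Z_{k-1}$ such that $Z_i$ meets $Y_i$ but not $Y_{i+1}$. These regimes are
distinct, and one more is needed to cover $\PP_0$.
\end{proof}

\begin{theorem}\label{thm:rat}
Let $\LL$ be admissible over an algebraically closed field. The block problem needs
exactly $n^2s+1$ rational formulas on $\cP$, where $s=\deg\psi_m$. The same number
is already needed on $\cP_1$.
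\end{theorem}
\begin{proof}
Block triangularity is a condition on the first $m-1$ block columns only. Apply
Lemma~\ref{lem:upper} on $\cR$ to those columns of~\eqref{eq:reduced}, and pull the
regimes back by $\PP\mapsto\bar\PP$. This covers $\cP$ by $n^2s+1$ regimes.

For the lower bound, apply Lemma~\ref{lem:lower} with $X=\cR$, embedded
by~\eqref{eq:embed}, with $\PP_0$ the point $\bar\PP=0$, and with $d=0$. Suppose
there is a regular solution on the normalization of $Y\ni\PP_0$. That variety is
connected, so $c_m$ is constant on it by Lemma~\ref{lem:degrees}(b). Its value is
$c_m(\PP_0)=ns$, and then $Y=\{\PP_0\}$ by~\eqref{eq:cm}.
\end{proof}

With $s=0$, $\ell-1$ and $\ell$ we obtain the first three rational entries of
Table~\ref{tab:main}.

\subsection{Continuous formulas}
Here the multiplicities of the zeros of $\psi_m$ matter. For $\sigma\ge1$, with
$p=\min(n,\sigma)$ and $q=\max(n,\sigma)$, put
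\[
h(n,\sigma)=\sum_{i=1}^{n}\sum_{j=1}^{\sigma}\min(i,j)=\frac{p(p+1)(3q-p+1)}{6}.
\]

\begin{theorem}\label{thm:cont}
Let $\LL$ be admissible over $\mathbb{R}$ or $\mathbb{C}$, and suppose that every
$g_{i+1}/g_i$ has degree at most one. Write
$g_m=\prod_\lambda(z-\lambda)^{\sigma_\lambda}$ with distinct $\lambda$. The block
problem needs exactly
\[
1+\sum_\lambda h(n,\sigma_\lambda)
\]
continuous formulas on $\cP$. The same number is already needed on $\cP_1$.
\end{theorem}

The three families of Section~\ref{sec:families} satisfy the hypothesis. The
resulting numbers are $1$, $1+h(n,\ell-1)$ and $1+\ell n$.

The proof needs a lemma about partitions $\sigma\ge\mu_1\ge\dots\ge\mu_n\ge0$. We
identify $\mu$ with its diagram, the set of cells $(i,j)$ with $1\le j\le\mu_i$, and
write $\mu\preceq\nu$ if
\[
\sum_i\min(\mu_i,a)\le\sum_i\min(\nu_i,a)\qquad(1\le a\le\sigma).
\]
The left side counts the cells of $\mu$ in the first $a$ columns. Orders of this
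kind are known to govern the degeneration of local Smith forms~\cite{Docampo}, and
the lemma is a relative of the result of Greene and Kleitman~\cite{GK} on longest
chains in the dominance order. Give the cell $(i,j)$ the \emph{weight}
$\min(i,\sigma+1-j)$, and let $\omega(\mu)$ be the total weight of the cells of
$\mu$. Then $0\le\omega(\mu)\le h(n,\sigma)$.

\begin{lemma}\label{lem:partitions}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu\preceq\nu$ and $\mu\ne\nu$, then $\omega(\mu)<\omega(\nu)$.
\item[(b)] There is a sequence of $h(n,\sigma)+1$ distinct partitions in which each
step either adds one cell or slides one cell from $(i,j)$ to $(i+1,j-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For every $a$, the set $\nu\setminus\mu$ has at least as many cells in the first
$a$ columns as $\mu\setminus\nu$ has. Listing both sets by increasing column gives an
injection $(i,j)\mapsto(i',j')$ from $\mu\setminus\nu$ to $\nu\setminus\mu$ with
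$j'\le j$. No column meets both sets, so $j'<j$. Since $(i,j)$ lies in the diagram
$\mu$ and $(i',j')$ does not, we also have $i'>i$. Hence $(i',j')$ has strictly
larger weight than $(i,j)$. Unmatched cells have positive weight, and the two sets
are not both empty.

(b) Start from the empty diagram and fill the antidiagonals $i+j=2,3,\dots$ of the
$n\times\sigma$ rectangle in turn. To fill one, repeatedly insert a cell at its top
end and slide it down, one step at a time, to the lowest free position. The earlier
antidiagonals together with any subset of the current one always form a diagram. The
top end has $i=1$ or $j=\sigma$ and so has weight one, and each slide raises the
weight by one. Thus $\omega$ takes each of the values $0,1,\dots,h(n,\sigma)$ once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Fix a zero $\lambda$ of $g_m$, and put $x=z-\lambda$ and $\sigma=\sigma_\lambda$. Over
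$\FF[x]/(x^\sigma)$ the matrix $\PP$ is equivalent to
$\diag(x^{\mu_1},\dots,x^{\mu_n})$ for a unique partition $\mu=\mu^\lambda(\PP)$ as
above. Call the family $(\mu^\lambda)_\lambda$ the \emph{type} of $\PP$. We have
\begin{equation}\label{eq:local}
\dim M/x^aM=\sum_i\min(\mu_i,a)\qquad(0\le a\le\sigma),
\end{equation}
and these numbers determine $\mu$. By the Chinese remainder theorem, $c_i$ is the sum
over $\lambda$ of the numbers~\eqref{eq:local}, with $a$ the multiplicity of $\lambda$
in $g_i$. The $g_i$ acquire at most one linear factor at a time, so each successive
difference of the numbers~\eqref{eq:local} occurs as some $c_{i+1}-c_i$. Hence the
type and the tuple $(c_1,\dots,c_m)$ determine each other.

\emph{Upper bound.} By Lemma~\ref{lem:degrees}(c) we may replace $\LL$ by
$K'\otimes\I_n$ with $\R$ placed underneath. We clear this last block row from left
to right, using block row $i$ as the pivot row at step $i=1,\dots,m-1$. If the pivot
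is $\I_n$, subtract a multiple of the pivot row. If the pivot is $(z-\lambda)\I_n$,
first subtract a multiple of the pivot row so that the block to be cleared is replaced
by its value $\X$ at $\lambda$. Then apply the matrix $\G$ of~\eqref{eq:G}, with
$x=z-\lambda$, to the two rows. Both rows vanish in the earlier block columns, so
by~\eqref{eq:Gstep} the process ends with a block upper triangular matrix. The degrees
are bounded independently of $\PP$.

By Lemma~\ref{lem:degrees}(a), the matrix $\X$ at step $i$ has rank $n-(c_{i+1}-c_i)$.
By induction on $i$, every step is therefore continuous on any set on which the type
is locally constant.

Put $\Omega(\PP)=\sum_\lambda\omega(\mu^\lambda(\PP))$. The numbers~\eqref{eq:local}
are upper semicontinuous, so every $\PP'$ near $\PP$ has
$\mu^\lambda(\PP')\preceq\mu^\lambda(\PP)$ for all $\lambda$. If also
$\Omega(\PP')=\Omega(\PP)$, then the types agree by Lemma~\ref{lem:partitions}(a). Each
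level set of $\Omega$ is therefore a continuous regime, and there are at most $b+1$ of
them, where $b=\sum_\lambda h(n,\sigma_\lambda)$.

\emph{Lower bound.} We work on $\cR\subseteq\cP_1$, which is the product over $\lambda$
of the spaces of $n\times n$ matrices modulo $(z-\lambda)^{\sigma_\lambda}$. Running
through the sequence of Lemma~\ref{lem:partitions}(b) at one zero after another gives
distinct types $\theta_0,\dots,\theta_b$.

Every point of type $\theta_{k+1}$ is a limit of points of type $\theta_k$. Indeed, it
suffices to perturb the diagonal form at the zero concerned. If the step added a cell,
replace the corresponding entry $x^{j}$ by $x^{j}+tx^{j-1}$. If it slid a cell from
$(i,j)$ to $(i+1,j-1)$, it changed the parts $j,\,j-2$ into $j-1,\,j-1$. In that case
replace $x^{j-1}\I_2$ by
\[
x^{j-2}\begin{bmatrix}x&t\\0&x\end{bmatrix},
\]
which for $t\ne0$ is equivalent to $\diag(x^{j},x^{j-2})$.

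Now take a cover by continuous regimes. Choose a point of type $\theta_b$ and a regime
$Z_b$ containing it. By Lemma~\ref{lem:degrees}(b) the point has an open neighbourhood
$O_b$ in $\cR$ such that $Z_b\cap O_b$ contains only the type $\theta_b$. Choose a point
of type $\theta_{b-1}$ in $O_b$, a regime $Z_{b-1}$ containing it, and a corresponding
neighbourhood $O_{b-1}\subseteq O_b$. Continue down to $\theta_0$. For $j<k$ the regime
$Z_j$ has a point of type $\theta_j$ in $O_k$, so $Z_j\ne Z_k$. This gives $b+1$
distinct regimes.
\end{proof}

\section{Triangular Forms}
For $n=2$, $\ell=1$ and $\PP=\left[\begin{smallmatrix}z+a&b\\c&z+d\end{smallmatrix}\right]$,
the Hermite normal form has two cases:
\[
\begin{bmatrix}1&(z+d)/c\\0&\det\PP\end{bmatrix}\quad\text{if }c\ne0,\qquad
\begin{bmatrix}z+a&b\\0&z+d\end{bmatrix}\quad\text{if }c=0 .
\]
One might hope to merge them by dropping the normalization or by using column
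operations. The next theorem shows that neither helps, here or in any size and grade.
Put
\[
D=\ell n(n-1)/2 .
\]

\begin{theorem}\label{thm:tri}
Let $\LL$ be admissible. On $\cP_*$ the triangular problem needs exactly $D+1$ rational
formulas over an algebraically closed field, and exactly $D+1$ continuous formulas over
$\mathbb{R}$ or $\mathbb{C}$. The minimum is attained by the form $\diag(\HH,\I)$, where
$\HH$ is the Hermite normal form of $\PP$. If $s=0$, it is also attained by the Hermite
normal form of $\LL$.
\end{theorem}

The next three subsections contain the proof.

\subsection{Hermite form of the polynomial}\label{sec:hnf}
Left multiplication by the inverse of the leading coefficient reduces the computation of
$\HH$ to the case $\PP\in\cP_1$. Then $M$ has the basis $z^ke_j$, with $k<\ell$ and
$1\le j\le n$. The coordinates of any $z^ke_j$ in this basis are polynomials in the
coefficients of $\PP$.

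Let $d(\PP)=(d_1,\dots,d_n)$ list the diagonal degrees of $\HH$, and let $M_j$ be the
submodule of $M$ generated by $e_j,\dots,e_n$. Because $\HH$ is triangular, the elements
$z^ke_j$ with $k<d_j$ also form a basis of $M$, and
\begin{equation}\label{eq:Mj}
\dim M_j=d_j+\dots+d_n .
\end{equation}

For any tuple $d$ of $n$ nonnegative integers with sum $n\ell$, let $\Delta_d(\PP)$ be
the determinant of the coordinates of the $z^ke_j$ with $k<d_j$, and put
\[
\delta(d)=\sum_{j=2}^n(d_1+\dots+d_{j-1}).
\]
We have $\Delta_{d(\PP)}(\PP)\neq0$. If $\Delta_d(\PP)\ne0$ for some $d$, then
$\dim M_j\ge d_j+\dots+d_n$ for all $j$. By~\eqref{eq:Mj} it follows that
$\delta(d(\PP))\le\delta(d)$, with equality only if $d=d(\PP)$. Consequently, with
$f_r=\sum_{\delta(d)=r}\Delta_d$,
\[
Z_r:=\{\PP\in\cP_1:\delta(d(\PP))=r\}=\{f_0=\dots=f_{r-1}=0,\ f_r\ne0\}.
\]
Moreover $Z_r$ is the disjoint union of its open subsets $\{\Delta_d\ne0\}$ with
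$\delta(d)=r$, and on each of these $d(\PP)=d$.

Row $j$ of $\HH$ is $z^{d_j}e_j$ minus its expansion in the basis $z^ke_i$, $k<d_i$. By
Cramer's rule $\HH$ is regular on $Z_r$. So is the cofactor $\U$ in $\U\PP=\HH$, since it
is the quotient of a division by the monic $\PP$. Over $\mathbb{R}$ or $\mathbb{C}$ the
same expressions are continuous.

The $z^ke_i$ with $k<\ell$ and $i\ge j$ are independent, so $\dim M_j\ge\ell(n-j+1)$.
Thus $d_1+\dots+d_{j-1}\le\ell(j-1)$, and $\delta(d(\PP))\le D$. The $D+1$ sets
$Z_0,\dots,Z_D$ therefore cover $\cP_1$, and by~\eqref{eq:universal} they give regimes
for reducing $\LL$ to $\diag(\HH,\I)$.

If $s=0$, then $\bar\PP=0$ and $\Q$ is a nonzero constant times $\PP$
in~\eqref{eq:reduced}, while $K'$ has unit diagonal. Replace $K$ by $K'$ and $\Q$ by
$\HH$, and reduce the entries above the diagonal. This produces the Hermite normal form
of $\LL$. It uses only division by monic polynomials whose degrees are locally constant
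on $Z_r$, so the same regimes serve.

\subsection{Lower bound for rational formulas}
Choose distinct $\lambda_1,\dots,\lambda_\ell\in\FF$ and put $g=\prod_k(z-\lambda_k)$. We
apply Lemma~\ref{lem:lower} with $X=\cP_1$, $\PP_0=g\I_n$ and $d=\ell n(n+1)/2$, so that
$\dim X-d=D$. Suppose that $\T=\E\LL\F$ is a regular solution on the normalization of
$Y\ni\PP_0$, and let $y_0$ be a point over $\PP_0$.

Fix $k$. By~\eqref{eq:universal}, at every point the matrices $\T(\lambda_k)$ and
$\PP(\lambda_k)$ have the same corank. At $y_0$ it is $n$, so at least $n$ diagonal
entries of $\T$ vanish at $\lambda_k$. At most $n$ do, because their product is a nonzero
constant times $g^n$. The other diagonal entries of $\T(\lambda_k)$ remain nonzero near
$y_0$, so the principal submatrix that contains them is invertible there. Its Schur
complement $\mat{S}_k$ in $\T(\lambda_k)$ is an $n\times n$ upper triangular matrix with
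entries regular near $y_0$. It vanishes exactly where $\T(\lambda_k)$ has corank $n$, that
is, where $\PP(\lambda_k)=0$.

The only element of $\cP_1$ that vanishes at every $\lambda_k$ is $g\I_n$. Hence, near
$y_0$, the $\ell n(n+1)/2$ entries on and above the diagonals of
$\mat{S}_1,\dots,\mat{S}_\ell$ cut out the fibre over $\PP_0$, which is finite. Krull's
height theorem gives $\dim Y\le\ell n(n+1)/2$, and Lemma~\ref{lem:lower} gives the bound
$D+1$.

\subsection{Lower bound for continuous formulas}
We use the cup product argument of Lusternik and Schnirelmann, in the manner
of~\cite{Smale}. Let $\FF$ be $\mathbb{R}$ or $\mathbb{C}$, and assume $n\ge2$, since
otherwise $D=0$. Let $\mathrm{Fl}$ be the flag manifold of ordered $n$-tuples of mutually
orthogonal lines in $\FF^n$. Let $x_i$ be the first Chern class of the $i$th tautological
line bundle in the complex case, and its first Stiefel--Whitney class in the real case. By
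Borel's theorems~\cite{Borel1,Borel2}, the cohomology ring of $\mathrm{Fl}$, with
coefficients in $\mathbb{Z}$ or $\mathbb{Z}/2$ respectively, is the polynomial ring in the
$x_i$ modulo the elementary symmetric functions. In that ring $\prod_ix_i^{n-i}$ generates
the top degree. By the K\"unneth formula, on $W=\mathrm{Fl}^\ell$ there is thus a nonzero
product
\begin{equation}\label{eq:cup}
u_1u_2\cdots u_D\ne0
\end{equation}
in which each $u_r$ is the class of one of the tautological line bundles $\xi_{k,i}$,
$1\le k\le\ell$, $1\le i\le n$.

Fix $n\ell$ distinct real numbers $\lambda_{k,i}$. For $\xi\in W$ let $\B_k$ be the
Hermitian matrix with eigenlines $\xi_{k,i}$ and eigenvalues $\lambda_{k,i}$, and put
\[
\PP_\xi(z)=(z\I_n-\B_1)(z\I_n-\B_2)\cdots(z\I_n-\B_\ell)\in\cP_1 .
\]
Let $Z\subseteq W$ be the preimage of a continuous regime. We show that each $\xi_{k,i}$ is
trivial on an open neighbourhood of $Z$.

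Put $\lambda=\lambda_{k,i}$ and $\T=\E\LL\F$. Since $\lambda$ is a simple zero of
$\det\PP_\xi$, exactly one diagonal entry of $\T(\lambda)$ vanishes. Its position $j$ is
locally constant on $Z$, because the possible positions partition $Z$ into finitely many
closed sets. Back substitution gives a continuous null vector $y$ of $\T(\lambda)$ with
$y_j=1$. By~\eqref{eq:universal}, the vector $(\kappa(\lambda)\otimes\I_n)\F(\lambda)y$ is a
nonzero null vector of $\PP_\xi(\lambda)$. All factors of $\PP_\xi(\lambda)$ except the
$k$th are invertible. Multiplying this null vector by
$(\lambda\I_n-\B_{k+1})\cdots(\lambda\I_n-\B_\ell)$ therefore gives a continuous nowhere
zero section $v$ of $\xi_{k,i}$ over $Z$.

For each $\eta\in Z$ choose an open set $O_\eta\ni\eta$ in $W$ such that
$\operatorname{Re}\langle v(\xi),v(\eta)\rangle>0$ for all $\xi\in O_\eta\cap Z$. Let
$(\rho_\eta)$ be a partition of unity on $\bigcup_\eta O_\eta$ subordinate to these sets,
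and project $\sum_\eta\rho_\eta(\xi)v(\eta)$ orthogonally onto the line $\xi_{k,i}$. The
result is a continuous section. At $\xi\in Z$ its inner product with $v(\xi)$ has positive
real part, so it is nonzero on an open neighbourhood of $Z$, as required.

If $D$ regimes covered $\cP_1$, we would obtain open sets $O_1,\dots,O_D$ covering $W$, with
$u_r$ restricting to zero on $O_r$. Each $u_r$ would then come from $H^*(W,O_r)$, and their
product would come from $H^*(W,W)=0$. This contradicts~\eqref{eq:cup} and completes the
proof of Theorem~\ref{thm:tri}.\qed

\medskip
All the polynomials $\PP_\xi$ have the same real, simple eigenvalues. The special cases are
thus unavoidable even when the spectrum is known in advance.

\subsection{Hermite form of the linearization}
The Hermite normal form of the pencil itself can be far from optimal.

\begin{corollary}\label{cor:hnf}
Over an algebraically closed field of characteristic zero, consider the number of rational
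formulas needed on $\cP_*$ for the Hermite normal form of $\LL$ with its cofactor. It is
$\ell n(n-1)/2+1$ for a three-term recurrence basis and $\ell n^2+1$ for a Lagrange basis.
For the Bernstein basis it lies between $(\ell-1)n^2+1$ and $\ell n^2+1$.
\end{corollary}
\begin{proof}
The first value is given by Theorem~\ref{thm:tri}. A Hermite normal form is block upper
triangular, so Theorem~\ref{thm:rat} gives the other two lower bounds. For these pencils,
replacing $\PP$ by $\A\PP$ multiplies $\LL$ on the left by $\diag(\A,\I)$. For the upper
bounds we may therefore work on $\cP_1$, where Lemma~\ref{lem:upper} applies with
$d=\ell n^2$.
\end{proof}

\section{Concluding Remarks}
The special values met in computing the Hermite form of a linearization have two sources.
One is the last entry $\psi_m$ of the vector attached to the pencil. It alone determines the
cost of the block reduction for the three families, and column operations remove this cost
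entirely. The other source is $\PP$ itself. When the leading coefficient is nonsingular, it
forces $\ell n(n-1)/2+1$ cases on every triangularization, and the Hermite normal form of
$\PP$ uses no more.

The counts also indicate how much a scalar experiment can hide. For $n=1$ the rational and
continuous counts agree, and the triangular problem needs a single formula. For $n=10$ and
$\ell=5$ the block problem for the Lagrange pencil needs $501$ rational formulas or $51$
continuous ones, and the triangular problem on $\cP_*$ needs $226$ of either kind.

We have not determined the exact Bernstein number in Corollary~\ref{cor:hnf}. Nor have we
determined the count for the triangular problem when the leading coefficient may be
singular, where Theorem~\ref{thm:tri} gives only a lower bound.

\end{document}
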